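# Convergence of Risk-Averse Constrained Reinforcement Learning with a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent-ascent (SGDA) turns any approximate policy solver into a method for risk-averse constrained reinforcement learning (RL). Lee, Saglam, Pougkakiotis, Karbasi and Kalogerias proved that this method reaches an $\epsilon$-stationary point, up to the bias of the solver, in $\mathcal O(\epsilon^{-8})$ iterations. Their proof, like the other analyses of SGDA that we know for this setting, must show that the multipliers track a moving best response. We give a short, self-contained proof that omits this step. It uses one potential function, two one-step inequalities and a telescoping sum. It recovers their theorem with the same algorithm, assumptions and step sizes. It also allows a larger primal step, which lowers the complexity to $\mathcal O(\epsilon^{-6})$.

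## 1 Introduction

An agent that must keep its risk below given thresholds can be trained through a Lagrangian. When risk is measured by optimized certainty equivalents (OCEs), the Lagrangian depends on the policy, on auxiliary variables $t$ and on multipliers $\lambda$. Lee et al. [1] leave the policy to a black-box solver and update $(t,\lambda)$ by SGDA. Their main theorem [1, Theorem 3.12] bounds the number of iterations that this takes. The underlying minimax problem is nonconvex in $t$ and concave in $\lambda$, and its gradient samples are biased because the solver is inexact.

**Descent-Ascent for Nonconvex-Concave Problems.** The proof in [1] adapts that of Lin, Jin and Jordan [2] and has three stages.

1. As in Davis and Drusvyatskiy [3], the Moreau envelope of the value function is shown to decrease up to the current dual gap.
2. The gap is compared with the best response to an earlier primal iterate.
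3. Time is cut into blocks, a best response is frozen in each block, and the block length is optimized.

The streamlined journal version [4], the alternating variant of Boţ and Böhm [5] and the recent compositional extension [6] also proceed by controlling the dual gap. All obtain $\mathcal O(\epsilon^{-8})$ in the stochastic case.

**Faster Methods and Lower Bounds.** The rate $\mathcal O(\epsilon^{-6})$ is known for other algorithms, which use proximal subproblems [7] or damped extragradient steps [8]. Wu, Gu and Yang [9] prove a lower bound with this exponent for zero-respecting methods on general smooth nonconvex-concave problems. Mahdavinia et al. [10] show that the deterministic rate in [2] is tight for the step sizes prescribed there, which does not rule out larger steps.

**Contributions.** This note replaces the three stages above by one descent inequality.

- We prove the main theorem of [1] without best responses, a bound on the dual gap, or blocks. Beyond elementary convex analysis, the only result we quote is the gradient formula for the Moreau envelope.
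- The same proof allows a step size ratio of order $\epsilon^2$ instead of $\epsilon^4$. The unchanged algorithm then needs $\mathcal O(\epsilon^{-6})$ iterations, or $\mathcal O(\epsilon^{-4})$ with exact gradients.

Several ingredients are borrowed. The use of an envelope as a potential comes from [3]. The estimates for a single projected step, and the telescoping of payoff increments, appear in [1, 2]. The auxiliary sequence that absorbs the dual noise is due to Nemirovski, Juditsky, Lan and Shapiro [11]. We move a reference point toward the iterate, as smoothed GDA does [12], but only in the analysis. Our potential resembles the saddle envelope studied in [13], except that we *add* the squared dual distance inside the maximum instead of subtracting it. To our knowledge, this potential and its descent inequality are new.

## 2 Background

**Notation.** Norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The sets $\mathcal T\subset\mathbb R^{m+1}$ and $\Lambda\subset\mathbb R^m_+$ are convex and compact, with diameters $D_{\mathcal T}$ and $D_\Lambda$. A function is $\ell$-weakly convex if adding $\frac\ell2\|\cdot\|^2$ makes it convex. Pointwise maxima preserve this property.

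### 2.1 Risk Measures

An OCE assigns to a random reward $Z$ the value $\sup_t\{t+\mathbb E\,g(Z-t)\}$. Here $g:\mathbb R\to\mathbb R$ is a nondecreasing concave utility with $g(0)=0$ and $g(x)\le x$. The choice $g(x)=-\beta^{-1}\max\{-x,0\}$ corresponds to the conditional value-at-risk (CVaR) at level $\beta\in(0,1]$.

### 2.2 Partial Lagrangian Relaxation

Fix bounded rewards $r_0,\dots,r_m$, thresholds $c_1,\dots,c_m$ and a discount factor $\gamma\in(0,1)$. Put $r_i'(s,a,t_i)=t_i+g(r_i(s,a)-t_i)$. The Lagrangian of [1] is
$$
\mathcal L(\pi,t,\lambda)=\mathbb E\sum_{\tau\ge0}\gamma^\tau\Big[r_0'(s^\pi_\tau,a^\pi_\tau,t_0)+\sum_{i=1}^m\lambda_i\big(r_i'(s^\pi_\tau,a^\pi_\tau,t_i)-c_i\big)\Big].
$$
We write $\hat\nabla\hat{\mathcal L}$ for its sample (sub)gradient in $(t,\lambda)$, computed from one trajectory. For policies $\pi_\theta$ with $\theta\in\Theta$, define
$$
f(t,\lambda)=-\sup_{\theta\in\Theta}\mathcal L(\pi_\theta,t,\lambda),\qquad \Phi(t)=\max_{\lambda\in\Lambda}f(t,\lambda).
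$$
The task is to minimize $\Phi$ over $\mathcal T$.

## 3 Main Results

### 3.1 Algorithm and Assumptions

Let $\theta^*(t,\lambda)$ maximize the Lagrangian, and let $\theta^\dagger(t,\lambda)$ be the parameter that the solver returns.

**Algorithm 1** ([1], with batch size one). Start from $(t_0,\lambda_0)\in\mathcal T\times\Lambda$; in what follows, subscripts on iterates denote time. For $k=0,\dots,J-1$, obtain $\theta_k=\theta^\dagger(t_k,\lambda_k)$, sample a trajectory, and set
$$
t_{k+1}=\Pi_{\mathcal T}\big(t_k+\eta_t\hat\nabla_t\hat{\mathcal L}(\pi_{\theta_k},t_k,\lambda_k)\big),\qquad
\lambda_{k+1}=\Pi_\Lambda\big(\lambda_k-\eta_\lambda\hat\nabla_\lambda\hat{\mathcal L}(\pi_{\theta_k},t_k,\lambda_k)\big).
$$
Draw $j^*$ independently and uniformly from $\{1,\dots,J\}$, and return the iterate $j^*$ with its policy.

The next three assumptions are those of [1]. They hold at every $(t,\lambda)\in\mathcal T\times\Lambda$ and, along a run, conditionally on the past.

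**Assumption 3.1 (Inexact solver).** The sample gradients at $\theta^\dagger$ and $\theta^*$ satisfy $\hat\nabla\hat{\mathcal L}(\pi_{\theta^\dagger},t,\lambda)=\hat\nabla\hat{\mathcal L}(\pi_{\theta^*},t,\lambda)+b$, where $\|b\|\le\delta$.

**Assumption 3.2 (Smoothness).** The gradient of $f$ is $\ell$-Lipschitz on $\mathcal T\times\Lambda$.

**Assumption 3.3 (Sampling).** The vector $\hat\nabla\hat{\mathcal L}(\pi_{\theta^*},t,\lambda)+\nabla f(t,\lambda)$ has mean zero and second moment at most $\sigma^2$.

The convergence proof uses the RL model only through the following fact, which is verified in Appendix A.1.

**Lemma 3.4.** The function $f$ is concave in $\lambda$. There is a $C>0$ such that, for all $\lambda\in\Lambda$, the function $f(\cdot,\lambda)$ is $C$-Lipschitz on a neighborhood of $\mathcal T$.

### 3.2 Analysis

By Assumption 3.2, each $f(\cdot,\lambda)$ is $\ell$-weakly convex on $\mathcal T$, and hence so is $\Phi$. Its Moreau envelope is
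$$
\Phi_{1/2\ell}(t)=\min_{u\in\mathcal T}\big\{\Phi(u)+\ell\|u-t\|^2\big\}.
$$
For a continuous $\ell$-weakly convex function on a closed convex set, this minimum is attained at a unique point $\hat t$, and the envelope is differentiable with [3, Lemma 2.2]
$$
\nabla\Phi_{1/2\ell}(t)=2\ell\,(t-\hat t).\tag{1}
$$

**Definition 3.5.** A random point $t\in\mathcal T$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi_{1/2\ell}(t)\|^2\le\epsilon^2$.

We abbreviate
$$
S^2=\sigma^2+\delta^2,\qquad G^2=C^2+\sigma^2+\delta^2,\qquad K=\max\{1,S^2/\epsilon^2\},
$$
$$
\hat\Delta_\Phi=\Phi_{1/2\ell}(t_0)-\min_t\Phi_{1/2\ell}(t),\qquad \hat\Delta_0=\Phi(t_0)-f(t_0,\lambda_0).
$$
Iteration counts are rounded up to positive integers.

**Theorem 3.6** (Lee et al. [1, Theorem 3.12]). *Suppose that Assumptions 3.1–3.3 hold. Fix a constant $c\in(0,1/16]$ and take*
$$
\eta_\lambda=\min\Big\{\frac1{2\ell},\frac{\epsilon^2}{16\ell S^2}\Big\},\qquad
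\eta_t=c\min\Big\{\frac{\epsilon^2}{\ell G^2},\ \frac{\epsilon^4}{\ell^3D_\Lambda^2CG},\ \frac{\epsilon^6}{\ell^3D_\Lambda^2S^2CG}\Big\}.\tag{2}
$$
*Then Algorithm 1 finds an $\mathcal O\big(\sqrt{\epsilon^2+\delta\ell(D_{\mathcal T}+D_\Lambda)}\big)$-stationary point with iteration complexity*
$$
\mathcal O\Big(\Big(\frac{\ell G^2\hat\Delta_\Phi}{\epsilon^4}+\frac{\ell\hat\Delta_0}{\epsilon^2}\Big)\max\Big\{1,\frac{\ell^2D_\Lambda^2K}{\epsilon^2}\Big\}\Big).\tag{3}
$$
*For small $\epsilon$, namely $\epsilon\le\ell D_\Lambda$, this equals*
$$
\mathcal O\Big(\Big(\frac{\ell^3(C^2+\sigma^2+\delta^2)D_\Lambda^2\hat\Delta_\Phi}{\epsilon^6}+\frac{\ell^3D_\Lambda^2\hat\Delta_0}{\epsilon^4}\Big)\max\Big\{1,\frac{\sigma^2+\delta^2}{\epsilon^2}\Big\}\Big).\tag{4}
$$

Lee et al. likewise derive (3) and report it in the form (4). Appendix A.3 reconciles two details of their statement with ours. We obtain Theorem 3.6 as a special case of the following result. Both are proved in Appendix A.2.

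**Theorem 3.7** (General step sizes). *Suppose that Assumptions 3.1–3.3 hold. Let $\epsilon>0$, and let*
$$
0<\eta_\lambda\le\frac1{2\ell K},\qquad
0<\eta_t\le\min\Big\{\frac{\epsilon^2}{2\ell G^2},\frac{\epsilon^2\eta_\lambda}{\ell^2D_\Lambda^2}\Big\},\qquad
J\ge\frac{\hat\Delta_\Phi}{\eta_t\epsilon^2}+\frac{\ell\hat\Delta_0}{\epsilon^2}.\tag{5}
$$
*Then*
$$
\mathbb E\|\nabla\Phi_{1/2\ell}(t_{j^*})\|^2\le176\,\epsilon^2+16\,\delta\ell(D_{\mathcal T}+D_\Lambda).
$$

With the largest step sizes allowed by (5), the iteration complexity becomes
$$
\mathcal O\Big(\frac{(\ell G^2+\ell^3D_\Lambda^2K)\,\hat\Delta_\Phi}{\epsilon^4}+\frac{\ell\hat\Delta_0}{\epsilon^2}\Big).
$$
This is $\mathcal O(\epsilon^{-6})$ in general and $\mathcal O(\epsilon^{-4})$ when $S\le\epsilon$.

**The Potential.** Apart from a correction for noise, the potential is
$$
\min_{u\in\mathcal T}\max_{z\in\Lambda}\Big\{f(u,z)+\ell\|u-t_k\|^2+\frac{\alpha}{2\eta_\lambda}\|z-\lambda_k\|^2\Big\},\qquad\alpha\approx2\ell\eta_t .
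$$
To bound its next value, we move the current minimizer $u$ a fraction $\alpha$ of the way toward $t_k$. Up to quadratic terms, the three summands then increase by at most $\alpha$ times
$$
f(t_k,z)-f(u,z),\qquad f(u,\lambda_k)-f(t_k,\lambda_k),\qquad f(t_k,\lambda_{k+1})-f(t_k,z).
$$
The two copies of $f(t_k,z)$ cancel, which is why the dual gap never appears. The maximum over $z$ absorbs $f(u,\lambda_k)-f(u,z)$, and what is left nearly telescopes.

## 4 Conclusion

The convergence theorem of [1] does not require a proof that the multipliers track a best response. Once the dual distance is placed inside the value function, a single descent inequality gives the theorem and a better rate. The argument applies to any smooth nonconvex-concave function on a product of compact convex sets, with gradient samples of bounded bias and variance.

**Limitations.** As in [1], the smoothness of $f$ and the accuracy of the solver are assumed, and the guarantee concerns a random iterate in expectation. The improved exponent agrees with the lower bound of [9], but we do not claim that it is optimal for the functions that arise in RL.

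## References

[1] J. H. Lee, B. Saglam, S. Pougkakiotis, A. Karbasi and D. Kalogerias. Risk-averse constrained reinforcement learning with optimized certainty equivalents. *NeurIPS*, 2025. arXiv:2510.20199.

[2] T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

[3] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29(1), 2019.

[4] T. Lin, C. Jin and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. *JMLR* 26(11), 2025.

[5] R. I. Boţ and A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.* 33(3), 2023.

[6] M. Zhang, J. Wu and S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.

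[7] X. Zhang, N. S. Aybat and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

[8] H. Zhang, M. Zhang, Z. Xu and Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[9] Q. Wu, Z. Gu and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[10] P. Mahdavinia, Y. Deng, H. Li and M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. *NeurIPS*, 2022.

[11] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4), 2009.

[12] J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

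[13] B. Grimmer, H. Lu, P. Worah and V. Mirrokni. The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. *Math. Program.* 201, 2023.

## A Supporting Details for Theoretical Results

### A.1 Proof of Lemma 3.4

The function $f(t,\cdot)$ is an infimum of affine functions, so it is concave. The rewards are bounded, and a finite concave $g$ is Lipschitz on bounded sets. Hence, for $t$ in a bounded neighborhood of $\mathcal T$, every $r_i'$ is $L$-Lipschitz in its last argument for a common constant $L$. For the CVaR, $L=1/\beta$ works on the whole line. By Cauchy–Schwarz,
$$
|\mathcal L(\pi,t,\lambda)-\mathcal L(\pi,t',\lambda)|\le\frac{L\sqrt{1+\|\lambda\|^2}}{1-\gamma}\,\|t-t'\|.
$$
The coefficient is bounded on $\Lambda$, and a supremum over policies preserves the Lipschitz constant. ∎

### A.2 Proof of Main Theorem

The definition of $\hat t$ gives $\ell\|t-\hat t\|^2\le\Phi(t)-\Phi(\hat t)\le C\|t-\hat t\|$ for $t\in\mathcal T$. By (1), every point of $\mathcal T$ is therefore $2C$-stationary, and both theorems are trivial when $\epsilon\ge C$. From now on let $\epsilon<C$, and assume (5). Then $\eta_t,\eta_\lambda\le1/(2\ell)$.

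Write the updates in terms of their gradient errors $\xi_k$ and $\zeta_k$:
$$
t_{k+1}=\Pi_{\mathcal T}(t_k-\eta_tv_k),\quad v_k=\nabla_tf(t_k,\lambda_k)+\xi_k,\qquad
\lambda_{k+1}=\Pi_\Lambda\big(\lambda_k+\eta_\lambda(\nabla_\lambda f(t_k,\lambda_k)+\zeta_k)\big).
$$
Let $\mathbb E_k$ denote expectation given the history before step $k$. Assumptions 3.1 and 3.3, Lemma 3.4 and the triangle inequality in $L^2$ give
$$
\|\mathbb E_k\xi_k\|\le\delta,\qquad\|\mathbb E_k\zeta_k\|\le\delta,\qquad \mathbb E_k\|\zeta_k\|^2\le2S^2,\qquad \mathbb E_k\|v_k\|^2\le3G^2.\tag{6}
$$

Following [11], set $\mu_0=\lambda_0$ and $\mu_{k+1}=\Pi_\Lambda(\mu_k-\eta_\lambda\zeta_k)$. Define
$$
\alpha=\frac{2\ell\eta_t}{1+2\ell\eta_t},\qquad \omega=\frac{\alpha D_\Lambda^2}{\eta_\lambda},\qquad
P_k(z)=\frac{\|z-\lambda_k\|^2+\|z-\mu_k\|^2}{2\eta_\lambda}.
$$
Note that $\ell\eta_t\le\alpha\le\min\{2\ell\eta_t,\frac12\}$, and that $0\le\alpha P_k\le\omega$ on $\Lambda$. The potential is
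$$
V_k=\min_{u\in\mathcal T}\big\{\Psi_k(u)+\ell\|u-t_k\|^2\big\},\qquad\text{where}\quad
\Psi_k(u)=\max_{z\in\Lambda}\{f(u,z)+\alpha P_k(z)\}.
$$
The function $\Psi_k$ is $\ell$-weakly convex and satisfies
$$
\Phi\le\Psi_k\le\Phi+\omega.\tag{7}
$$
The minimizer $u_k$ in the definition of $V_k$ is thus unique, and it is a continuous function of $(t_k,\lambda_k,\mu_k)$. Put $d_k=\|u_k-t_k\|$. The next two lemmas hold on every sample path.

**Lemma A.1 (Ascent step).** *Let $N_k=\langle\zeta_k,\lambda_k-\mu_k\rangle+\frac32\eta_\lambda\|\zeta_k\|^2$. For every $z\in\Lambda$,*
$$
f(t_k,z)+P_{k+1}(z)\le f(t_k,\lambda_{k+1})+P_k(z)+N_k .
$$

*Proof.* Let $h=\lambda_{k+1}-\lambda_k$ and $q=\nabla_\lambda f(t_k,\lambda_k)$. The optimality condition for the projection is $\langle q+\zeta_k,z-\lambda_{k+1}\rangle\le\langle h,z-\lambda_{k+1}\rangle/\eta_\lambda$. We use first concavity and smoothness, then this condition with $\ell\le1/(2\eta_\lambda)$, and finally Young's inequality:
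$$
\begin{aligned}
f(t_k,z)-f(t_k,\lambda_{k+1})&\le\langle q,z-\lambda_{k+1}\rangle+\tfrac\ell2\|h\|^2\\
&\le\frac{\|z-\lambda_k\|^2-\|z-\lambda_{k+1}\|^2}{2\eta_\lambda}+\langle\zeta_k,\lambda_{k+1}-z\rangle-\frac{\|h\|^2}{4\eta_\lambda}\\
&\le\frac{\|z-\lambda_k\|^2-\|z-\lambda_{k+1}\|^2}{2\eta_\lambda}+\langle\zeta_k,\lambda_k-z\rangle+\eta_\lambda\|\zeta_k\|^2 .
\end{aligned}
$$
Since $\Pi_\Lambda$ is nonexpansive, we also have
$$
0\le\frac{\|z-\mu_k\|^2-\|z-\mu_{k+1}\|^2}{2\eta_\lambda}+\langle\zeta_k,z-\mu_k\rangle+\frac{\eta_\lambda}2\|\zeta_k\|^2 .
$$
Adding the two inequalities proves the claim. ∎

**Lemma A.2 (Descent of the potential).** *For every $k$,*
$$
V_{k+1}\le V_k-\frac{\alpha\ell}2d_k^2+\alpha\Big[f(t_k,\lambda_{k+1})-f(t_k,\lambda_k)+\omega+N_k+\langle\xi_k,u_k-t_k\rangle+\eta_t\|v_k\|^2\Big].
$$

*Proof.* We test the minimum defining $V_{k+1}$ at $w=(1-\alpha)u_k+\alpha t_k\in\mathcal T$. For each $z\in\Lambda$, weak convexity and Lemma A.1 give
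$$
\begin{aligned}
f(w,z)+\alpha P_{k+1}(z)&\le(1-\alpha)f(u_k,z)+\alpha\big[f(t_k,z)+P_{k+1}(z)+\tfrac\ell2d_k^2\big]\\
&\le(1-\alpha)\big[f(u_k,z)+\alpha P_k(z)\big]+\alpha\big[f(t_k,\lambda_{k+1})+\alpha P_k(z)+N_k+\tfrac\ell2d_k^2\big].
\end{aligned}
$$
Maximizing over $z$ and using $\alpha P_k\le\omega$, we get
$$
\Psi_{k+1}(w)\le(1-\alpha)\Psi_k(u_k)+\alpha\big[f(t_k,\lambda_{k+1})+\omega+N_k+\tfrac\ell2d_k^2\big].\tag{8}
$$
Next, nonexpansiveness gives $\|w-t_{k+1}\|\le\|(1-\alpha)(u_k-t_k)+\eta_tv_k\|$. Since $2\ell\eta_t(1-\alpha)=\alpha$ and $\ell\eta_t\le\alpha$, it follows that
$$
\begin{aligned}
\ell\|w-t_{k+1}\|^2&\le(1-\alpha)^2\ell d_k^2+\alpha\big[\langle v_k,u_k-t_k\rangle+\eta_t\|v_k\|^2\big]\\
&\le(1-\alpha)^2\ell d_k^2+\alpha\big[\Psi_k(u_k)-f(t_k,\lambda_k)+\tfrac\ell2d_k^2+\langle\xi_k,u_k-t_k\rangle+\eta_t\|v_k\|^2\big].
\end{aligned}\tag{9}
$$
The last step uses $\langle\nabla_tf(t_k,\lambda_k),u_k-t_k\rangle\le f(u_k,\lambda_k)-f(t_k,\lambda_k)+\frac\ell2d_k^2$ and $f(u_k,\lambda_k)\le\Psi_k(u_k)$.

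Now add (8) and (9). The coefficient of $\Psi_k(u_k)$ is $1$, and that of $\ell d_k^2$ is $(1-\alpha)^2+\alpha\le1-\alpha/2$. As $V_k=\Psi_k(u_k)+\ell d_k^2$, the claim follows. ∎

#### Proof of Theorem 3.7

Fix $j\le J$ and sum Lemma A.2 over $0\le k<j$. We have $f(t_j,\lambda_j)\le\Phi(t_0)+C\|t_j-t_0\|$, so the payoff increments satisfy
$$
\begin{aligned}
\sum_{k<j}\big[f(t_k,\lambda_{k+1})-f(t_k,\lambda_k)\big]
&\le f(t_j,\lambda_j)-f(t_0,\lambda_0)+C\sum_{k<j}\|t_{k+1}-t_k\|\\
&\le\hat\Delta_0+2C\eta_t\sum_{k<j}\|v_k\|.
\end{aligned}
$$
By (7) and $\min_{\mathcal T}\Phi=\min\Phi_{1/2\ell}$, we have $V_0-V_j\le\hat\Delta_\Phi+\omega-\ell d_j^2$. The points $u_k,t_k,\lambda_k,\mu_k$ are determined before step $k$. Taking expectations and applying (6) therefore gives
$$
\ell\,\mathbb Ed_j^2+\frac{\alpha\ell}2\sum_{k<j}\mathbb Ed_k^2\le\omega+R,\tag{10}
$$
where
$$
R=\hat\Delta_\Phi+\alpha\hat\Delta_0+\alpha J\big[\omega+3\eta_\lambda S^2+7\eta_tG^2+\delta(D_{\mathcal T}+D_\Lambda)\big].
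$$
Inequality (10) bounds each $\ell\,\mathbb Ed_j^2$. With $j=J$, it also bounds $\frac{\alpha\ell}{2}\sum_{k\le J}\mathbb Ed_k^2$. Hence
$$
\ell\,\mathbb Ed_{j^*}^2\le(\omega+R)\min\Big\{1,\frac2{\alpha J}\Big\}\le\omega+\frac{2R}{\alpha J}.\tag{11}
$$

It remains to pass from $d_k$ to stationarity. The function $Q(u)=\Phi(u)+\ell\|u-t_k\|^2$ is $\ell$-strongly convex on $\mathcal T$ and is minimized at $\hat t_k$. By (7), $Q(u_k)\le V_k\le Q(\hat t_k)+\omega$, so $\|u_k-\hat t_k\|^2\le2\omega/\ell$. Together with (1) and (11), this yields
$$
\mathbb E\|\nabla\Phi_{1/2\ell}(t_{j^*})\|^2\le8\ell^2\,\mathbb Ed_{j^*}^2+16\ell\omega\le24\ell\omega+\frac{16\ell R}{\alpha J}.
$$
Finally, (5) and $\ell\eta_t\le\alpha\le2\ell\eta_t$ give $\ell\omega\le2\epsilon^2$ and
$$
\frac{\ell R}{\alpha J}\le\Big(1+2+\frac32+\frac72\Big)\epsilon^2+\delta\ell(D_{\mathcal T}+D_\Lambda).
$$
Substituting these two bounds proves the theorem. ∎

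#### Proof of Theorem 3.6

The step sizes (2) satisfy
$$
\frac1{16\ell K}\le\eta_\lambda\le\frac1{2\ell K},\qquad
\eta_t=c\min\Big\{\frac{\epsilon^2}{\ell G^2},\ \frac{\epsilon^2}{CG}\cdot\frac{\epsilon^2}{\ell^3D_\Lambda^2K}\Big\}.
$$
Since $\epsilon<C\le G$ and $c\le1/16$, they meet the step size conditions in (5). Moreover,
$$
\frac1{\eta_t}\le\frac{\ell G^2}{c\,\epsilon^2}\max\Big\{1,\frac{\ell^2D_\Lambda^2K}{\epsilon^2}\Big\},
$$
so the number of iterations required by (5) is at most of order (3). Theorem 3.7 now applies. ∎

### A.3 Discussion on the Statement of Theorem 3.6

**Step Sizes.** In [1], the numerical constants in $\eta_t$ are left unspecified, and the factor $CG$ in the second entry is printed in the numerator. The estimate from which that entry is derived requires it in the denominator, as in (2). Theorem 3.7 covers all sufficiently small step sizes in any case.

**Domain of the Envelope.** The envelope in [1] is written as an infimum over $\mathbb R^{m+1}$, while the proof there uses $\hat t\in\mathcal T$. We have followed the proof. The two conventions agree for the set $\mathcal T$ of [1, Remark 3.1], a product of intervals that contain the ranges of the rewards.

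To see this, note that $x\mapsto x+g(r-x)$ is concave and is maximized at $x=r$. Since $\lambda\ge0$, projecting $t$ onto $\mathcal T$ cannot decrease $\mathcal L$, so $\Phi(\Pi_{\mathcal T}u)\le\Phi(u)$ for all $u$. A coordinatewise comparison also gives
$$
\|\Pi_{\mathcal T}u-t\|^2\le\|u-t\|^2+\operatorname{dist}(t,\mathcal T)^2 .
$$
The two envelopes therefore differ by at most $\ell\operatorname{dist}(t,\mathcal T)^2$ at any point $t$. Hence they have the same values and gradients on $\mathcal T$, and both have minimum value $\min_{\mathcal T}\Phi$.
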